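# No Algorithm Computes the Empirical Coordination Regions of the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical coordination of a source, the input and output of a noisy channel, and the action of the receiver, with non-causal encoding and decoding. The channel is fixed in advance. It may be any discrete memoryless channel with rational transition probabilities whose matrix has two distinct rows with the same support, for instance a binary symmetric channel with rational crossover probability in $(0,1/2)$. We prove that no algorithm approximates the coordination region from a rational source distribution and an action alphabet, both of arbitrary finite size. Consequently, on each such channel, the hybrid coding inner bound is strictly suboptimal for some source and action alphabet, and so is each of its finite-letter extensions.

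## I. Introduction

In power control, watermarking and decentralized control, the signals that carry information also have effects of their own, so they have to be coordinated together with the actions. Empirical coordination [1] asks which joint types the agents can produce. For a source and a noisy channel, Cuff and Schieler [2] determined this region for causal and strictly causal encoders, and Le Treust [3] did so for causal and strictly causal decoders. When both nodes are non-causal, hybrid coding gives an inner bound [2], for which Cervia, Luzzi, Bloch and Le Treust [4] constructed polar codes. These works leave the non-causal region open; see also [5]. One would like to know whether the scheme of [4] is optimal on standard channels such as the binary symmetric channel and, if not, which formula should replace the inner bound.

We show that no computable formula can replace it, even when the channel is fixed. The result holds for every rational channel with two distinct rows of the same support, with the source and the action alphabet as the input of the problem.

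Uncomputability is known for the capacities of channels with memory [6], of quantum channels [7] and of Gaussian relay networks [8]. The last paper also reviews recent results on discrete relay and interference channels. In these works the channel is designed to carry a computation. Here it is prescribed, and the encoder may have only one binary input per source symbol.

Like Xiao [7], whose work is the closest in method, we start from the subgroup tests of [9], [10] and use random subsampling to recover permutations from a nearly optimal code. The mechanism that forces the permutations is different. We ask the nodes to convey rare source events at the capacity per unit cost [11]. Every code that does so splits into a part of small entropy and a part in which each event switches on a few inputs. A correlation constraint then eliminates the first part, and the second forms a sparse hypergraph whose local structure shows in the joint type. The proof borrows the copy construction of Zhang and Yeung [12] and Friedgut's spectral method for intersecting families [13].

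Section II gives the model and the main result. Section III turns a permutation test into a coordination task and describes a code for it. Section IV proves the converse and the main result. The lemmas are proved in the Appendix.

## II. Problem statement

### A. Notation

We write $[a,b]$ for $\{a,\dots,b\}$ and use natural logarithms. Binary vectors are identified with their supports, $|x|$ is the number of nonzero entries of $x$, and $\langle x,z\rangle=\sum_jx_jz_j$. The vector $Y$ without its $j$-th entry is $Y_{\setminus j}$. Relative entropy is denoted by $\mathbb D(\cdot\Vert\cdot)$.

### B. System model and main result

Node 1 observes an i.i.d. source $S^{1:n}$ with law $P_S$ and chooses $X^{1:n}$. A memoryless channel $W$ with rows $W_x$ produces $Y^{1:n}$, from which Node 2 chooses $\widehat S^{1:n}$. All alphabets are finite, and the nodes may share randomness.

**Definition 1.** A distribution $P_{SXY\widehat S}$ is *achievable* if, for every $\varepsilon>0$, some code produces a joint type within variational distance $\varepsilon$ of it with probability at least $1-\varepsilon$. The achievable distributions form the *coordination region* $\mathcal R$.

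By repeating and concatenating codes, one sees that $\mathcal R$ is convex and is the closure of the set of expected joint types of deterministic codes.

**Theorem 1** ([2], as stated in [4]). *The region $\mathcal R$ contains the set $\mathcal R'$ of marginals of distributions $P_SP_{U|S}P_{X|US}WP_{\widehat S|UY}$ with $I(U;S)\le I(U;Y)$ and $|\mathcal U|\le|\mathcal S||\mathcal X||\mathcal Y||\widehat{\mathcal S}|+1$.*

Applying Theorem 1 to blocks of $\ell$ letters and averaging over the positions gives a region $\mathcal R'_\ell\subseteq\mathcal R$.

**Definition 2.** Coordination over $W$ is *computable* if some algorithm, given a rational $P_S$, an alphabet $\widehat{\mathcal S}$ and a rational $\varepsilon>0$, returns a finite set within Hausdorff distance $\varepsilon$ of $\mathcal R$.

By convexity, this is equivalent to approximating the best expected value of any given utility $\mathcal S\times\mathcal X\times\mathcal Y\times\widehat{\mathcal S}\to\mathbb Q$.

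**Theorem 2.** *If $W$ has rational entries and two distinct rows with the same support, then coordination over $W$ is not computable.*

**Corollary 1.**

1. *If all entries of $W$ are positive and rational, coordination over $W$ is computable if and only if its capacity is zero.*
2. *For $W$ as in Theorem 2, no computable function $\ell(P_S,\widehat{\mathcal S},\varepsilon)$ always puts $\mathcal R'_\ell$ within $\varepsilon$ of $\mathcal R$. In particular, for each $\ell$ there are a source and an action alphabet with $\mathcal R'_\ell\ne\mathcal R$.*

**Remark 1.** The theorem concerns algorithms that must handle all sources. We do not claim that the region of one fixed source is uncomputable. The binary erasure channel and the Z-channel do not satisfy the hypothesis.

## III. Coordination tasks from permutation tests

Until Section IV-C we assume that $\mathcal X=\{0,1\}$, that $W_0\ne W_1$, and that all entries are positive. Set
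$$L=W_1/W_0,\qquad D=\mathbb D(W_1\Vert W_0),\qquad \chi=\mathbb E_{W_0}(L-1)^2,\qquad \nu=W_0\{L\ne1\}.$$
Let $L_+>1>L_-$ be the extreme values of $L$, attained at $y_+$ and $y_-$.

### A. Permutation tests

A *test* consists of a finite set $\mathcal Q$ of nontrivial words in a finitely generated free group, and a function $\mathrm{rej}$ from subsets of $\mathcal Q$ to $\mathbb Q\cap[0,1]$. An action $\sigma$ of the group on a nonempty finite set $\mathcal V$ has rejection probability
$$\frac1{|\mathcal V|}\sum_{x\in\mathcal V}\mathrm{rej}\{w\in\mathcal Q:\sigma(w)x=x\}.$$

**Theorem 3** ([9, Theorems 7.3–7.4], [10]; see [7, Proposition 2] for this form). *From a Turing machine one can compute a test and a rational $\gamma>0$ with the following property. If the machine halts, some finite action has rejection probability zero. Otherwise every finite action has rejection probability at least $\gamma$.*

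Fix such a test, and a ball $\mathcal W$ of the free group containing $\mathcal Q$ and the generators. For an integer $q\ge2$ chosen below, we use *layers* $0,\dots,q$ and two kinds of *colors*.

- An *edge color* is $(i,i',w)$, with distinct layers $i,i'$ and $w\in\mathcal W$.
- A *face color* is $(i,i',i'',w,w')$, with three distinct layers and $w,w',w'w\in\mathcal W$. Its *sides* are $(i,i',w)$, $(i',i'',w')$ and $(i,i'',w'w)$.

Number the colors $1,\dots,h$, and let $m_c\in\{2,3\}$ be the number of layers of color $c$. Each layer belongs to the same number $h_0$ of colors.

### B. Source, actions and constraints

Let
$$\mathcal T_c=\{0\}\cup\{(L(y)-1)L(y_1)\cdots L(y_{m_c}):\ y,y_1,\dots,y_{m_c}\in\mathcal Y\}.$$
This set has diameter $\delta_c=(L_+-L_-)L_+^{m_c}$. Put $\lambda_c=K^c$, where the integer $K$ is so large that
$$\sum_{c=1}^h\lambda_cx_c=0\ \Longrightarrow\ x_1=\dots=x_h=0\tag{1}$$
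whenever each $x_c$ is a signed sum of four elements of $\mathcal T_c$. Set $m_0=\lambda_0=0$.

Let $1/\pi$ be a large integer and let $u=2^{-1/\pi^{12}}$. The source is a pair $S=(R,B)$ of independent variables. The *data bit* $B$ is Bernoulli$(\pi)$, and $R\in[0,h]$ has $\mathbb P\{R=r\}=u\lambda_r$ for $r\ge1$. A position with $R\ne0$ is a *trigger*.

An action is a triple $(c,\Lambda,t)$. Here $c\in[0,h]$, the number $\Lambda$ is a product of $m_c$ values of $L$, and $t\in\mathcal T_1\times\dots\times\mathcal T_h$ obeys two rules:

- **(A1)** The colors $e$ with $t_e\ne0$ have a layer in common.
- **(A2)** If $e$ is a side of $f$ and $t_e\ne0$, then $|t_f/t_e|\le\vartheta L_+$, where $\vartheta$ is the ratio of the largest to the smallest nonzero value of $|L-1|$.

We read a subset of $\mathcal Q$ from $t$ as follows. For independent $Y_1,\dots,Y_4\sim W_0$, let $p_{\ne}$ be the probability that $(L(Y_1)-1)L(Y_3)=(L(Y_2)-1)L(Y_4)$. Let $p_=$ be the same probability with $Y_4$ replaced by $Y_3$. If $\mu_y$ is the law of $(L(Y_1)-1)L(y)$, then
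$$p_==\mathbb E\|\mu_{Y_3}\|_2^2>\|\mathbb E\mu_{Y_3}\|_2^2=p_{\ne}.$$
Let $\Pi(t)$ be the set of $w\in\mathcal Q$ such that $t_{(0,i,w)}=t_{(0,i,\mathrm{id})}$ for more than $q(p_=+p_{\ne})/2$ indices $i\in[1,q]$. Choose $q$ so that, on $q$ independent trials, this threshold distinguishes $p_=$ from $p_{\ne}$ with error at most $\gamma\nu^2/(8|\mathcal Q|+8)$.

Define
$$\xi=X\mathbb 1\{R=0\},\qquad \zeta=X\mathbb 1\{R\ne0\},\qquad V=\sum_e\lambda_et_e,$$
$$\mathrm{sc}=\mathbb 1\{R=c\}\ln\Lambda-u\lambda_c(\Lambda-1),$$
$$\mathrm{test}=\mathbb 1\{t_{(0,1,\mathrm{id})}t_{(0,2,\mathrm{id})}\ne0\}\big(\mathrm{rej}\,\Pi(t)-\gamma/2\big).$$
We call a position with $\xi=1$ a *pointer* and one with $\zeta=1$ a *reply*. The task is to satisfy the following linear constraints on the joint distribution:

- **(C1)** $\mathbb P\{X=1,R\ne c\}<u^{3/2}$.
- **(C2)** $\mathbb E\zeta<4\lambda_h\pi u$ and $\mathbb E\xi<u\,\mathbb E[m_c\lambda_c\Lambda]+u^{3/2}$.
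- **(C3)** Both $\mathbb E[\mathrm{sc}]$ and $\mathbb E[\mathrm{sc}\,\mathbb 1\{Y=y_+\}/W_X(y_+)]$ exceed $D\,\mathbb E\xi-u^{3/2}$.
- **(C4)** $\frac2{\pi u}\mathbb E[\xi(B-\pi)V]-\mathbb EV^2>\chi\,\mathbb E[m_c\lambda_c^2\Lambda^2]-\sqrt\pi$.
- **(C5)** $\mathbb E\big[\,|t|\,(|t|-1-\nu(h_0-1))\big]>-\pi$.
- **(C6)** $\mathbb E[\mathrm{test}]<-\gamma\nu^2/(4(q+1+h))$.

Informally, $\Lambda$ is a declared likelihood ratio for the event $R=c$, and (C3) asks each pointer to deliver its full $D$ nats about the triggers. Constraint (C4) asks Node 2 to know something about the data at the pointers as well.

**Proposition 1.** *If some finite action has rejection probability zero, then for $\pi$ below a computable threshold some point of $\mathcal R$ satisfies (C1)–(C6) with margin at least $u^2$.*

**Proposition 2.** *If every finite action has rejection probability at least $\gamma$, then for $\pi$ below a computable threshold no point of $\mathcal R$ satisfies (C1)–(C6).*

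Both thresholds depend only on $W$, the test and $\gamma$. The rest of this section proves Proposition 1.

### C. Encoding

Let $\sigma$ act on $\mathcal V$ with rejection probability zero. We use one position, called a *receiver*, for each $(x,i)\in\mathcal V\times[0,q]$. For each color and each $x\in\mathcal V$ we form a *block* of receivers,
$$\{(x,i),(\sigma(w)x,i')\}\quad\text{or}\quad\{(x,i),(\sigma(w)x,i'),(\sigma(w'w)x,i'')\}.$$
Each block has one further position $v$, its *owner*. We denote the block by $C_v$ and its color by $c_v$. Thus $n=(q+1+h)|\mathcal V|$.

Call an owner *active* if $R_v=c_v$. At a receiver $j$, send $1$ if $R_j=0$ and $j$ lies in the block of an active owner. At an owner $v$, send $1$ if $v$ is active and $B_j=1$ for some $j\in C_v$. Send $0$ in all other cases.

### D. Decoding

At an owner, output $(c_v,\Lambda_v,0)$ with $\Lambda_v=\prod_{j\in C_v}L(Y_j)$. At a receiver $j$, output $(0,1,t)$, where $t_{c_v}=(L(Y_v)-1)\Lambda_v$ for every block $C_v\ni j$ and the other entries vanish. Rules (A1) and (A2) hold, since each face block contains the blocks of its sides.

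Each output depends on a number of positions bounded independently of $\mathcal V$. Two triggers occur among them with probability $O(u^2)$. The probability in (C1) is zero, and (C2) is immediate. An owner has mean score $u\lambda_cm_cD+O(u^2)$, and no score depends on the output at its own position. This gives (C3).

For (C4), put $s=\sum_v\chi m_{c_v}\lambda_{c_v}^2(1+\chi)^{m_{c_v}}$. Both $\mathbb E\sum_jV_j^2$ and $\chi\,\mathbb E\sum_vm_{c_v}\lambda_{c_v}^2\Lambda_v^2$ equal $s+O(un)$. For an active owner and $j\in C_v$, we have $\mathbb E[(B_j-\pi)X_v]=\pi(1-\pi)^{m_{c_v}}$ and $\mathbb E[L(Y_v)-1\mid X_v]=\chi X_v$. Hence
$$\mathbb E\sum_j\xi_j(B_j-\pi)V_j=\pi u\,(s+O(\pi n)),$$
and (C4) follows.

At a receiver with no nearby trigger, $|t|$ is Binomial$(h_0,\nu)$, which gives (C5). At such a receiver $(x,0)$, the set $\Pi(t)$ is the set of words of $\mathcal Q$ that fix $x$, except with probability at most $\gamma\nu^2/8$. The mean of $\mathrm{test}$ is therefore at most $-3\gamma\nu^2/8+O(u)$ in layer $0$, and it is zero elsewhere. This gives (C6). ∎

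## IV. Proof of Theorem 2

### A. Preliminary results

Suppose that a point of $\mathcal R$ satisfies (C1)–(C6). The inequalities are strict, so the expected type of some deterministic code satisfies them too. By repeating this code we may assume $N:=un\ge1$. From now on $S,R,B,X,Y,\xi,\zeta$ are vectors of length $n$. By (C2),
$$\mathbb E|\xi|=O(N),\qquad \mathbb E|\zeta|=O(\pi N).$$
Put $\Lambda_{v,r}=\Lambda_v$ if $r=c_v$, and $\Lambda_{v,r}=1$ otherwise.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $W$, the test and $\gamma$. The notation $o(\cdot)$ refers to $\pi\to0$, uniformly over codes and lengths. "All but $o(n)$" bounds the expected number of exceptions. Every estimate below comes from explicit inequalities, so each $o(1)$ has a computable rate. This remains so when we let an auxiliary parameter tend to its limit slowly.

An *input* is a random vector $x\in\{0,1\}^n$, and $Y^x$ is its output through an independent copy of the channel. For any random variable $G$, define
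$$\Delta(x|G)=\mathbb E\,\mathbb D(P_{Y^x|G}\Vert W_0^n),\qquad \psi(a)=\mathbb D(aW_1+(1-a)W_0\Vert W_0).$$
Then
$$\Delta(x|G)=D\,\mathbb E|x|-I(x;Y^x|G),\qquad I(G';Y^x|G)=\Delta(x|G,G')-\Delta(x|G).\tag{2}$$

For $0\le\epsilon\le\epsilon_0:=\frac12\min_xW_x(y_+)$, define a channel $W^\epsilon$ by
$$W_x(y)=\epsilon\mathbb 1\{y=y_+\}+(1-\epsilon)W_x^\epsilon(y).\tag{3}$$
Thus $Y$ can be generated by drawing an independent Bernoulli$(\epsilon)$ set $T$ of positions, writing $y_+$ on $T$, and using $W^\epsilon$ elsewhere. The first lemma holds uniformly for all the channels $W^\epsilon$.

**Lemma 1.** *Let $x,z$ be inputs with disjoint supports.*

*(a)* $\mathbb E\sum_j\psi(\mathbb E[x_j|G])\le\Delta(x|G)\le\mathbb E\sum_j\psi(\mathbb E[x_j|G,Y^x_{\setminus j}])\le\mathbb E\sum_j\psi(\mathbb E[x_j|G,Y^x])$.

*(b) The difference $\Delta(x+z|G)-\Delta(x|G)$ is nonnegative. It is $O(\mathbb E|z|)$, and it is also*
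$$\lesssim\Big(\mathbb E|x+z|\cdot\mathbb E\sum_j\mathbb E[z_j|G,Y^x,Y^{x+z}]^2\Big)^{1/2}.$$

*(c) We have $|\Delta(x+z|G)-\Delta(x|G)-\Delta(z|G,Y^x)|\lesssim\sup\mathbb E\langle x',z\rangle$, where $x'$ has the law of $x$ and is coupled arbitrarily with $z$.*

Applying (b) twice gives $|\Delta(x|G)-\Delta(x'|G)|\lesssim\mathbb E|x-x'|$ for any two inputs.

**Lemma 2.**

*(a) If $A$ has at most $n$ independent coordinates, each nonzero with probability $O(u)$, then $\mathbb E\sum_v\mathbb P\{A_v\ne0|G\}^2\lesssim\pi^{12}(I(A;G)+N)$.*

*In (b) and (c), the $\alpha_j$ are uniformly bounded functions of $G$.*

*(b) If $I(B;G)=O(\pi N)$ and $\mathbb E\sum_j|\alpha_j|=o(N)$, then $\mathbb E\sum_j|\alpha_j|B_j=o(\pi N)$.*

*(c) If $I(B;G)=o(\pi N)$ and $\mathbb E\sum_j|\alpha_j|=O(N)$, then $\mathbb E\sum_j\alpha_j(B_j-\pi)=o(\pi N)$.*

The next lemma says that the pointers almost ignore the data.

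**Lemma 3.** *There are a random variable $\Omega$, which determines $R$ and is independent of $Y$ given $S$, and an input $\bar\xi=\bar\xi(\Omega)$, such that $I(B;\Omega)+\mathbb E|\xi-\bar\xi|=O(\pi^3N)$.*

We split the pointers into a *digital* part, of small entropy, and a *hidden* part.

**Lemma 4.** *We can write $\bar\xi=\xi^d+\xi^h$, where both inputs are functions of $\Omega$, $H(\xi^d)=O(N/\pi)$, and:*

*(a) $\mathbb E\langle z,\xi^h\rangle=o(N)$ for every $z$ with the law of $\xi^d$;*

*(b) $\mathbb E\sum_j\mathbb E[\xi_j^h|G_1]\,\mathbb E[\xi_j^h|G_2]=o(N)$ whenever $I(G_1;G_2)=O(N)$.*

The main structural result attributes almost every hidden pointer to a single trigger.

**Lemma 5.** *There is an observation $\mathcal F=(A,Z,Y)$ as follows. The vector $A$ retains each entry of $R$ independently with probability $o(1)$ and is zero elsewhere. The variable $Z$ is generated from $\Omega$ with independent randomness, and $I(\Omega;Z)=o(N)$. There are disjoint sets $C_v=C_v(\Omega)\subseteq\xi^h$ of size at most $3$, empty if $R_v=0$, and sets $\widehat C(v,r)$ determined by $\mathcal F$, such that:*

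- **(P1)** $\mathbb E|\xi^h|-\mathbb E\sum_v|C_v|=o(N)$.
- **(P2)** $\mathbb E\sum_v|C_v\,\triangle\,\widehat C(v,R_v)|=o(N)$.
- **(P3)** $\mathbb E\sum_v\sum_{r\ge1}|\mathbb P\{R_v=r|\mathcal F\}-u\lambda_r\Lambda_{v,r}|=o(N)$.
- **(P4)** *$|\widehat C(v,r)|\le m_r$, and in case of equality $\Lambda_{v,r}=\prod_{j\in\widehat C(v,r)}L(Y_j)$.*

Finally, Node 2 learns the data at a pointer essentially only through the output at its trigger.

**Lemma 6.**

*(a)* $I(B;\Omega,\mathcal F)=O(\pi N)$.

*(b)* $\mathbb E\sum_j\xi_j^d(B_j-\pi)V_j=o(\pi N)$.

*(c) If the $g_{vj}$ are uniformly bounded functions of $(R_v,A,Z,Y_{\setminus v})$, then $\mathbb E\sum_v\sum_{j\in C_v}g_{vj}(B_j-\pi)=o(\pi N)$.*

We also use Bayes' rule in the following form. Let $\mathcal F'$ result from replacing $Y_l$ by $y$, and put $\varrho=L(y)/L(Y_l)$. For any event $\mathcal E$ determined by $(S,\Omega,A)$, the posterior evaluated at $\mathcal F'$ is
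$$\mathbb P\{\mathcal E|\mathcal F'\}=\frac{\mathbb E[\mathbb 1_{\mathcal E}\varrho^{X_l}|\mathcal F]}{\mathbb E[\varrho^{X_l}|\mathcal F]}.\tag{4}$$

### B. Converse proof

We prove Proposition 2. Call $\widehat C_v=\widehat C(v,c_v)$ the *block* with owner $v$ and color $c_v$. Put
$$\ell_v=L(Y_v)-1,\qquad b_{vj}=\lambda_{c_v}\Lambda_v\mathbb 1\{j\in\widehat C_v\}.$$

**1) The correlation is carried by the replies.** Lemmas 3, 2(b) and 6(b), together with (P1), give
$$\mathbb E\sum_j\xi_j(B_j-\pi)V_j=\mathbb E\sum_v\sum_{j\in C_v}(B_j-\pi)V_j+o(\pi N).$$
Let $g^x_{vj}$ be the average of $V_j$ over $Y_v\sim W_x$. In the term $(v,j)$ we may replace $V_j$ by $g^0_{vj}+X_v(g^1_{vj}-g^0_{vj})$. The first summand contributes $o(\pi N)$ by Lemma 6(c). The terms containing $\pi X_v$ contribute $O(\pi^2N)$.

Define
$$\eta_{vj}=\mathbb 1\{j\in C_v\}B_jX_v,\qquad a_{vj}=\frac{\mathbb E[\eta_{vj}|\mathcal F]}{\pi uL(Y_v)},\qquad M_j=\sum_va_{vj}\ell_v.$$
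When $X_v=1$, the average of $V_j\ell_v/L(Y_v)$ over $Y_v$ is $g^1_{vj}-g^0_{vj}$. Therefore
$$\frac1{\pi u}\mathbb E\sum_j\xi_j(B_j-\pi)V_j=\mathbb E\sum_jV_jM_j+o(n).\tag{5}$$

We claim that
$$\mathbb E\sum_{v,j}(a_{vj}-b_{vj})^+=o(n).\tag{6}$$
Let $\phi_{vj}=\mathbb 1\{a_{vj}>b_{vj}\}$, and let $g_{vj}$ be the average of $\phi_{vj}\mathbb 1\{c_v=R_v\}$ over $Y_v\sim W_0$. Up to errors $o(\pi N)$,
$$\begin{aligned}
\pi u\,\mathbb E\sum_{v,j}a_{vj}\phi_{vj}
&\overset{(i)}=\mathbb E\sum_{v,j}\eta_{vj}g_{vj}
\overset{(ii)}\le\pi\,\mathbb E\sum_v\sum_{j\in C_v}g_{vj}\\
&\overset{(iii)}=\pi\,\mathbb E\sum_v\sum_{j\in C_v}\phi_{vj}\mathbb 1\{c_v=R_v\}
\overset{(iv)}=\pi u\,\mathbb E\sum_{v,j}b_{vj}\phi_{vj}.
\end{aligned}$$
Here $(i)$ uses (C1), and $(ii)$ uses $X_v\le1$ and Lemma 6(c). Step $(iii)$ holds because only $O(\pi N)$ triggers have $X_v=1$, and $(iv)$ uses (P2) and (P3). This proves (6).

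**2) The replies are almost orthogonal.** Fix $d\ge1$. Put $a_j=\sum_va_{vj}$, $\rho_j=d/\max(d,a_j)$ and $\bar a_{vj}=\min(a_{vj},b_{vj})$. We show that
$$\mathbb E\sum_j\rho_jM_j^2\le\chi\,\mathbb E\sum_{v,j}\rho_j\bar a_{vj}^2+o(n).\tag{7}$$
Expand
$$\rho_j\Big(M_j^2-\chi\sum_va_{vj}^2\Big)=\sum_va_{vj}\Big[\ell_v\sum_{v'\ne v}\rho_ja_{v'j}\ell_{v'}+(\ell_v^2-\chi)\rho_ja_{vj}\Big].$$
Under the measure $a_{vj}\,d\mathbb P$, the output $Y_v$ has law $W_0$ and is independent of the rest of $\mathcal F$. The $v$-th term would thus have mean zero if the vector $(\rho_ja_{v'j})_{v'}$ were evaluated at $Y_v=y_+$.

By (4), this substitution changes $(a_{v'j})_{v'}$ in $\ell^1$ by $O(a_j\mathbb E[X_v|\mathcal F]+e_{vj})$, where
$$e_{vj}=\frac1{\pi u}\sum_{v'\ne v}\mathbb E[\eta_{v'j}X_v|\mathcal F].$$
The change in $(\rho_ja_{v'j})_{v'}$ is at most $2\rho_j$ times as large. The total error is therefore
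$$\lesssim\mathbb E\sum_{v,j}a_{vj}\,\rho_j\big(a_j\mathbb E[X_v|\mathcal F]+e_{vj}\big).$$
The factor after $a_{vj}$ is $O(d)$, so by (6) we may replace $a_{vj}$ with $\bar a_{vj}$. The first part is then $O(dN)=o(n)$. The second is
$$\frac1{\pi u}\mathbb E\sum_j\sum_{v'}\eta_{v'j}\sum_{v\ne v'}X_v\rho_j\bar a_{vj}.$$
Its $j$-th summand is at most $dB_j$. Apart from $O(u^{3/2}n)$ positions allowed by (C1), that summand vanishes unless $j\in\widehat C(v,R_v)\setminus C_v$ for some $v$. By (P2) and Lemmas 6(a) and 2(b), the second part is also $o(n)$. Finally, $\rho_j(a_{vj}^2-\bar a_{vj}^2)\le2d(a_{vj}-b_{vj})^+$, which gives (7).

**3) The action is forced.** We have
$$2V_jM_j-V_j^2=\rho_jM_j^2-\rho_j(M_j-V_j/\rho_j)^2+V_j^2(1/\rho_j-1).$$
The last terms have total mean $O(n/d)$, since $\mathbb E\sum_ja_j=O(n)$. Combining (C4), (5) and (7) yields
$$\mathbb E\sum_j\rho_j\Big(M_j-\frac{V_j}{\rho_j}\Big)^2+\chi\,\mathbb E\sum_{v,j}(b_{vj}^2-\rho_j\bar a_{vj}^2)+\chi\,\mathbb E\sum_v(m_{c_v}-|\widehat C_v|)\lambda_{c_v}^2\Lambda_v^2\le O(n/d)+o(n).$$
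All three terms are nonnegative. Letting $d$ grow slowly, we obtain three facts.

- **(F1)** All but $o(n)$ blocks are *full*, that is, $|\widehat C_v|=m_{c_v}$. This follows from the third term.
- **(F2)** Any random set of $o(n)$ positions meets only $o(n)$ blocks. This follows from the second term and $\sum_v\rho_j\bar a_{vj}^2=O(d)$.
- **(F3)** For all but $o(n)$ positions $j$,
$$V_j=\sum_{v:\,j\in\widehat C_v}\lambda_{c_v}\,\ell_v\prod_{l\in\widehat C_v}L(Y_l).\tag{8}$$

To see (F3), note that the second term and (6) give $\mathbb E\sum_{v,j}|a_{vj}-b_{vj}|=o(n)$. Also $\rho_j=1$ for all but $O(n/d)$ positions. By the first term, (F1) and (P4), the two sides of (8) differ by $o(1)$ at all but $o(n)$ positions. Both are rationals with a fixed denominator, so they are equal there.

**4) The blocks are locally independent of the noise.** The blocks depend on $Y$, so we must still show that the outputs in (8) behave like independent noise.

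The *star* of $j$ is the set of triples $(v,c_v,\widehat C_v)$ with $j\in\widehat C_v$. Let $F$ be the set of owners and members of these blocks. The *mass* of an arbitrary triple $(v,r,C)$ is $u^{-1}\mathbb P\{R_v=r,C_v=C|\mathcal F\}$.

By (P2) and (P3), the triples $(v,c_v,\widehat C_v)$ with $c_v\ne0$ have masses $\lambda_{c_v}\Lambda_v$, up to a total expected error $o(n)$. By (C2), the expected sum of $|C|$ times the mass, over all triples, is
$$u^{-1}\mathbb E\sum_v|C_v|\le\mathbb E\sum_vm_{c_v}\lambda_{c_v}\Lambda_v+o(n).$$
By (F1), all other triples contribute $o(n)$ to this sum.

Fix $d$ again, and put $\mu=L_-^3/2$ and $\kappa=(L_+/L_-)^{4d}$. Call $j$ *regular* at $\mathcal F$ if:

- its blocks are full and (8) holds;
- the triples of its star have mass at least $\mu$, and every other triple with $j\in C$ has mass less than $\mu/\kappa^2$;
- every $l\in F$ has $\mathbb E[X_l|\mathcal F]\le\sqrt u$;
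- every member $l$ of its blocks has $c_l=0$, so no member is an owner in the star.

All but $o(n)$ positions are regular. For the third condition this follows from Markov's inequality and (F2). For the fourth, consider the blocks that have a member with $c_l\ne0$. By (P2), Lemma 3 and (C1), only $o(N)$ of their owners have $R_v=c_v$. By (P3), there are then only $o(n)$ such blocks.

Fix $j,A,Z$. To each regular output $y$ whose star has at most $d$ triples, attach the *cube* of outputs that agree with $y$ outside $F$. By (4), masses change by a factor of at most $\kappa$ on this cube. At every point of the cube, the star of $y$ is therefore exactly the set of triples with $j\in C$ and mass at least $\mu/\kappa$. It follows that two cubes are equal or disjoint, and that all regular points of a cube have the same star.

The third condition shows that, given a cube, the law of $Y_F$ is within a factor $1+o(1)$ of $W_0^F$. In particular, each point carries a fraction of the cube's probability that is bounded below in terms of $d$. The cubes containing an irregular point thus have total probability $o(n)$, summed over $j$. Call the other cubes *clean*.

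Only $O(n/d)$ positions have more than $d$ triples. Letting $d$ grow slowly, we conclude that all but $o(n)$ positions lie in clean cubes. On a clean cube the star is fixed, (8) holds at every point, and $Y_F$ is asymptotically i.i.d. with law $W_0$.

**5) The shape of a star.** Consider a clean cube, and suppose that two owners have the same color $c$. Set all outputs in $F$ to $y_+$, and then change these two owners' outputs to $y_-$, one after the other. Each change lowers $V_j$ by $\lambda_c\delta_c$. By (1), each lowers $t_c$ by $\delta_c$. This is impossible, since $\delta_c$ is the diameter of $\mathcal T_c$.

So each color occurs at most once. By (1), $t_c=\ell_v\prod_{l\in\widehat C_v}L(Y_l)$ for the block of color $c$, and $t_c=0$ if there is none. Rule (A1), applied with all outputs equal to $y_+$, shows that the colors present have a common layer. Their number $d_j$ is thus at most $h_0$. On the cube, the expression in (C5) has mean $\nu^2d_j(d_j-h_0)+o(1)$. Hence $d_j\in\{0,h_0\}$ for all but $o(n)$ positions.

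If a face color $f$ and one of its sides $e$ are both present, the block of $e$ is contained in that of $f$. Otherwise, give output $y_-$ to the member outside the face block and $y_+$ to the members of the face block. Choosing extreme values of $|L-1|$ at the two owners then gives $|t_f/t_e|=\vartheta L_+^2/L_-$, contrary to (A2).

**6) Recovering the permutations.** For each realization of $\mathcal F$, let $J_i$ be the set of positions in clean cubes whose colors are exactly those of layer $i$. By (F2), the statements below hold with $o(n)$ exceptions.

Each member of a face block lies in two side blocks contained in it. A set of three positions contains at most one block of each side color, so it contains exactly one of each. Any two layers of the face therefore account for exactly two members, and the block has one member in each layer.

Every edge color is a side of a face. The blocks of color $(i,i',w)$ thus define a bijection $\phi^w_{ii'}:J_i\to J_{i'}$, and
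$$\phi^{w'}_{i'i''}\,\phi^w_{ii'}=\phi^{w'w}_{ii''}.$$
The maps $\phi^{\mathrm{id}}_{ii'}$ consistently identify all layers with $J_0$. Taking $w$ or $w'$ to be the identity shows that $\phi^w_{ii'}$ then depends only on $w$. Complete the maps of the generators to permutations of $J_0$. The resulting action $\sigma$ agrees with $\phi^w$ for all $w\in\mathcal W$, except at $o(n)$ points.

Hence, for all but $o(n)$ positions $j\in J_0$, the blocks of colors $(0,i,w)$ and $(0,i,\mathrm{id})$ through $j$ coincide exactly when $\sigma(w)j=j$. Blocks for different $i$ share only $j$. By Step 4 and the choice of $q$, the mean of $\mathrm{test}$ on the cube of $j$ is at least
$$\nu^2\big(\mathrm{rej}\{w\in\mathcal Q:\sigma(w)j=j\}-\gamma/2\big)-\gamma\nu^2/8-o(1).$$
The set of words in this expression is determined by the star of $j$. Outside $J_0$, $\mathrm{test}$ vanishes at all but $o(n)$ positions.

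If every finite action has rejection probability at least $\gamma$, summing over $j$ and taking expectations gives
$$\mathbb E\sum_j\mathrm{test}_j\ge\tfrac38\gamma\nu^2\,\mathbb E|J_0|-o(n)\ge-o(n).$$
For $\pi$ below a computable threshold this contradicts (C6). ∎

### C. End of the proof

Given a Turing machine, compute its test and choose $\pi$ small enough for both propositions. The smallest margin in (C1)–(C6) is a computable Lipschitz function of the joint distribution. Its maximum on $\mathcal R$ is at least $u^2$ if the machine halts, and at most $0$ otherwise. Approximating $\mathcal R$ would therefore decide the halting problem.

For a general $W$, name the two given rows $0$ and $1$. Extend the functions in the constraints by zero to the other letters, and add the constraint $\mathbb P\{X\notin\{0,1\}\}<\varepsilon$. A code satisfying it can be converted into one that uses only $0$ and $1$. Repeat the code many times and replace the other letters by $0$. Send their positions and values reliably in an extra block of relative length $O(\varepsilon\ln(1/\varepsilon))$, so that Node 2 can simulate their outputs. The expected type changes by $O(\varepsilon\ln(1/\varepsilon))$. For a small enough computable $\varepsilon$, a computable gap remains. This proves Theorem 2. ∎

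*Proof of Corollary 1.* A positive channel with nonzero capacity satisfies the hypothesis of Theorem 2. If the capacity is zero, then $(S_j,X_j)$ is independent of $(Y_j,\widehat S_j)$ in every deterministic code. So $\mathcal R$ is the convex hull of the finitely many distributions with $X=x(S)$ and $\widehat S=\hat s(Y)$.

For the second statement, the cardinality bound lets us compute outer approximations converging to $\mathcal R'_\ell$. Enumerating codes gives inner approximations converging to $\mathcal R$. Run both procedures until the outer set lies within $\varepsilon$ of the inner set, which eventually happens because $\mathcal R'_\ell\subseteq\mathcal R$. If $\mathcal R'_\ell$ were within $\varepsilon$ of $\mathcal R$, the inner set would be within $2\varepsilon$ of $\mathcal R$. A computable choice of $\ell$ would thus contradict Theorem 2. ∎

## Appendix

### A. Proof of Lemma 1

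The function $\psi$ is smooth, increasing and strictly convex, with $\psi(0)=\psi'(0)=0$. The chain rule gives $\Delta(x|G)=\mathbb E\sum_j\psi(\mathbb E[x_j|G,Y^x_{<j}])$, and (a) follows from Jensen's inequality.

For (b), replace the outputs of $x$ by those of $x+z$ one position at a time, as in [14]. The $j$-th increment is $\mathbb E[\psi(a_j+b_j)-\psi(a_j)]$, where $a_j,b_j$ are the means of $x_j,z_j$ given $(G,Y^{x+z}_{<j},Y^x_{>j})$. Now use $0\le\psi(a+b)-\psi(a)\lesssim(a+b)b$, followed by the Cauchy–Schwarz and Jensen inequalities.

For (c), independently at each position, reveal one output of $x_j+z_j$ with probability $s$, and otherwise reveal separate outputs of $x_j$ and $z_j$. The choices are also revealed. Let $\Delta_s$ be the divergence, given $G$, from the law obtained with zero inputs. Then $\Delta_1=\Delta(x+z|G)$ and $\Delta_0=\Delta(x|G)+\Delta(z|G,Y^x)$.

By the chain rule, $\frac{d}{ds}\Delta_s=\mathbb E\sum_j\Psi(a_j,b_j)$. Here $a_j,b_j$ are the means of $x_j,z_j$ given $G$ and the observations at the other positions, and $\Psi$ is the difference of the two one-position divergences. This function is smooth and vanishes when $a=0$ or $b=0$, so $|\Psi(a,b)|\lesssim ab$. Including the observation at $j$ changes $a_j$ and $b_j$ by bounded factors. Hence $|\frac d{ds}\Delta_s|\lesssim\mathbb E\langle x',z\rangle$, where $x'$ is an independent sample from the posterior of $x$ given $G$ and all observations. ∎

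### B. Proof of Lemma 2

If $A$ has independent coordinates, the Donsker–Varadhan inequality and $\ln x\le x-1$ give
$$\mathbb E\sum_v\phi_v(A_v,G)\le I(A;G)+\mathbb E\sum_{v,a}\mathbb P\{A_v=a\}\big(e^{\phi_v(a,G)}-1\big).\tag{9}$$
For (a), take $\phi_v=\frac12\ln(1/u)\,\mathbb P\{A_v\ne0|G\}\mathbb 1\{a\ne0\}$. By convexity the last sum is $O(\sqrt uN)$.

For (b), apply (9) to $B$ with $\phi_j=s|\alpha_j|a$, and let $s\to\infty$ slowly. For (c), take $\phi_j=\pm s\alpha_ja$. This bounds the absolute value of the sum by $I(B;G)/s+O(s\pi N)$, and we let $s\to0$ slowly. ∎

### C. Proof of Lemma 3

Generate $Y$ by (3) with $\epsilon=\pi^3$. Let $\widetilde Y$ be an independent output of $\xi$ through $W^\epsilon$. The event $v\in T$ is independent of $(S,Y_{\setminus v})$. So (9), with $\phi_v(r,Y)=\ln\Lambda_{v,r}$, and the second part of (C3) give
$$I(R_T;Y|T)\ge\mathbb E\sum_{v\in T}\mathrm{sc}_v\ge\epsilon\,(D\,\mathbb E|\xi|-\sqrt uN).$$

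Given $T$, observing $Y$ amounts to sending $X\mathbb 1_{T^c}$ through $W^\epsilon$. Replies occur only at triggers, and $R_T$ together with two such outputs carries $O(N)$ nats about $R_{T^c}$. By (2) and Lemmas 1(b) and 2(a), deleting the replies changes $I(R_T;Y|T)$ by $O(\pi^6N)$. Therefore
$$I(R_T;\widetilde Y|T)\ge\epsilon D\,\mathbb E|\xi|-O(\pi^6N).$$

Split the positions randomly into $1/\epsilon$ sets distributed as $T$. Since $R$ is i.i.d., adding these inequalities gives $I(R;\widetilde Y)\ge D\,\mathbb E|\xi|-O(\pi^3N)$. On the other hand, $I(S;\widetilde Y)\le(D+O(\epsilon))\mathbb E|\xi|$ by (2). With $\Omega=(R,\widetilde Y)$, we obtain $I(B;\Omega)=I(B;\widetilde Y|R)=O(\pi^3N)$.

By Pinsker's inequality,
$$I(B;\widetilde Y|R)=\sum_jI(\xi_j;\widetilde Y_j|R,\widetilde Y_{<j})\gtrsim\sum_j\mathbb E\,\mathrm{Var}(\xi_j|\Omega).$$
Take $\bar\xi_j$ to be the most likely value of $\xi_j$ given $\Omega$. ∎

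### D. Proof of Lemma 4

Let $\Phi(\delta)$ be the maximum of $\mathbb E|x|-\delta H(x)$ over inputs $x=x(\Omega)\le\bar\xi$, attained at $x_\delta$. Then $0\le\Phi\le\mathbb E|\bar\xi|$ and $\Phi(\delta/2)-\Phi(\delta)\ge\delta H(x_\delta)/2$. So some power of two $\delta$ between $\pi$ and $\sqrt\pi$ satisfies $\delta H(x_\delta)=O(N/\ln(1/\pi))$. Put $\xi^d=x_\delta$ and $\xi^h=\bar\xi-\xi^d$.

If an input $z$ is a function of $\Omega$, comparing $\xi^d$ with $\xi^d\cup(\xi^h\cap z)$ gives $\mathbb E\langle z,\xi^h\rangle\le\delta(H(z)+\mathbb E|z|)$.

For general $z$ we use the strong functional representation lemma [15]. It realizes $z$ as a function of $\Omega$ and an independent variable $U$, with $H(z|U)\le I+\log_2(I+1)+4$ in bits, where $I=I(\Omega;z)$. Conditioning on $U$ gives
$$\mathbb E\langle z,\xi^h\rangle\le\delta\big(3I(\Omega;z)+\mathbb E|z|+4\big).\tag{10}$$
This proves (a), since there $I(\Omega;z)\le H(\xi^d)$.

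For (b), draw $G_2'$ from $P_{G_2|G_1}$, independently of $\Omega$ given $G_1$. Then $I(\Omega;G_2')\le I(G_1;G_2)$. Include each $j$ in $z$ with probability $\mathbb E[\xi_j^h|G_2=g]$, evaluated at $g=G_2'$. The sum in (b) equals $\mathbb E\langle z,\xi^h\rangle$, and (10) applies. ∎

### E. Proof of Lemma 5

Fix $k\ge3$. Until the last step, the $o(\cdot)$ terms may depend on $k$, but the $O(\cdot)$ constants do not. Give the positions independent uniform labels in $[1,k]$. Let $A_i$ equal $R$ at the positions labeled $i$, and zero elsewhere. We write $v\in A_i$ if its $v$-th entry is nonzero.

Each $A_i$ is i.i.d., and a one-position calculation gives $\sum_iH(A_i)-H(A_1,\dots,A_k)=O(u^2n)$. Thus $kI(A_1;G)\le I(R;G)+o(N)$ whenever $(R,G)$ is independent of the labels. By (9) and (C3),
$$I(A_1+\dots+A_i;Y)\ge\frac ikD\,\mathbb E|\xi|-o(N).\tag{11}$$

**1) A sample of triggers reveals its share of hidden pointers.** Let $Y^d,Y^h$ be independent outputs of $\xi^d,\xi^h$. Since $\mathbb E|X-\bar\xi|=O(\pi N)$, Lemmas 1 and 4(a) give, uniformly in $G$,
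$$\Delta(X|G)=\Delta(\xi^d|G)+\Delta(\xi^h|G,Y^d)+o(N).\tag{12}$$
By (2) and (11) with $i=k$, we have $\Delta(X)=o(N)$, and hence $\Delta(\xi^d)=o(N)$. It follows that
$$\Delta(\xi^d|A_1)=\Delta(\xi^d)+I(A_1;Y^d)\le\frac Dk\mathbb E|\xi^d|+o(N).$$
Now (11) with $i=1$ and (12) give
$$\Delta(\xi^h|A_1,Y^d)\ge\frac Dk\mathbb E|\xi^h|-o(N).\tag{13}$$

Let $\Gamma$ be an independent Bernoulli$(\beta)$ set of positions. Put $z=\xi^h\cap\Gamma$, $Z=(\Gamma,Y^z)$ and $G=(A_1,\Gamma)$. Apply (12) to $G$ and to $(G,Y^z)$, and subtract. This gives $I(Y^z;Y|G)=I(Y^z;Y^d,Y^h|G)+o(N)$, that is,
$$\Delta(z|G,Y)=\Delta(z|G,Y^d,Y^h)+o(N),$$
with an error that does not depend on $\beta$.

Write $\Theta=(Y,Z)$ and $p_j(A_1,\Theta)=\mathbb E[\xi_j^h|A_1,\Theta]$. By Lemma 1(a), the divergence on the right is at least $\beta\Delta(\xi^h|A_1,Y^d)$. The left side is at most $\beta\,\mathbb E\sum_j\psi(p_j)$, because the posterior of $\xi^h_j$ without $Y^z_j$ does not depend on whether $j\in\Gamma$.

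Let $\beta\to0$ slowly, so that $I(\Omega;Z)=o(N)$. Put $\varphi(a)=\psi(a)/(Da)$. This function increases strictly from $0$ to $1$ and satisfies $\varphi(a)\lesssim a$. We have shown that
$$\mathbb E\sum_j\xi_j^h\,\varphi(p_j(A_1,\Theta))\ge\frac1k\mathbb E|\xi^h|-o(N).\tag{14}$$

**2) Each hidden pointer has one trigger.** Let $\Theta'$ be an independent copy of $\Theta$ given $\Omega$. Then
$$I(A_1,\Theta;A_2,\Theta')\le I(A_1;A_2)+2I(\Omega;\Theta)=O(N).$$
Given $\Omega$, define $f_j(A_1)=\mathbb E[\varphi(p_j(A_1,\Theta))|\Omega,A_1]$. This is a function on the $1/k$-biased cube indexed by the triggers. By Lemma 4(b),
$$\mathbb E\sum_j\xi_j^hf_j(A_1)f_j(A_2)=o(N).\tag{15}$$

The coordinates of $A_1$ and $A_2$ have correlation $-\theta$, where $\theta=1/(k-1)$. Let $f$ take values between $0$ and $1$, with mean $\bar f$ and Fourier weight $\omega$ above degree one. Expanding by degree, as in [13], gives
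$$\mathbb Ef(A_1)f(A_2)\ge(1+\theta)\Big[\big(\bar f-\tfrac1k\big)^2+\tfrac1k\big(\bar f-\tfrac1k\big)\Big]+\theta\,\mathbb Ef(1-f)+(\theta-\theta^3)\omega.$$
Sum this over $j\in\xi^h$ and use (14) and (15). For all but $o(N)$ hidden pointers, $f_j$ has mean $1/k+o(1)$, is $o(1)$-close to a Boolean function, and has $\omega=o(1)$.

The Friedgut–Kalai–Naor theorem [16], in its version for biased cubes [17], states that a Boolean function with weight $\omega$ above degree one is within $L^2$ distance $O(\omega^{1/4})$ of a function of one coordinate. Given its mean, $f_j$ must be close to $\mathbb 1\{\tau(j)\in A_1\}$ for some trigger $\tau(j)$ determined by $\Omega$.

Put $C_v=\tau^{-1}(v)$. For the exceptional pointers we leave $\tau$ undefined and take the indicator to be zero. The properties of $\varphi$ give
$$\mathbb E\sum_j\xi_j^h\,\big|p_j(A_1,\Theta)-\mathbb 1\{\tau(j)\in A_1\}\big|=o(N).\tag{16}$$

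**3) The sets $C_v$ can be predicted.** Since $p_j$ is a posterior probability,
$$\mathbb E\sum_j(1-\xi_j^h)\mathbb 1\{p_j>\tfrac12\}\le2\,\mathbb E\sum_j\xi_j^h(1-p_j)\mathbb 1\{p_j>\tfrac12\}=o(N).$$
Thus $\mathbb 1\{p_j>\frac12\}=\xi_j^h\mathbb 1\{\tau(j)\in A_1\}$ at all but $o(N)$ positions.

Put $A=A_1+A_2$ and $\mathcal F=(A,\Theta)$. Given $(\Omega,A,\Theta)$, the vector $A_1$ is a uniformly random subset of $A$. For any vector $a$ of triggers, let $\hat\tau_j(a,\Theta)$ be the trigger $v\in a$, if there is one, such that $\mathbb 1\{p_j(a',\Theta)>\frac12\}=\mathbb 1\{v\in a'\}$ for more than three quarters of the subsets $a'$ of $a$. There is at most one such $v$.

At all but $o(N)$ positions, $\hat\tau_j(A,\Theta)$ equals $\tau(j)$ if $\tau(j)\in A$, and is undefined otherwise. For $v\notin A$ and $r\ge1$, set
$$\widehat C(v,r)=\{j:\hat\tau_j(A+r\mathbb 1_v,\Theta)=v\}.$$
Moving a trigger out of $A$ multiplies the probability by $(k-2)/2$. Hence
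$$\mathbb E\sum_{v\notin A,\ R_v\ne0}|C_v\,\triangle\,\widehat C(v,R_v)|=o(N).\tag{17}$$

**4) Large sets $C_v$ are negligible.** Call a trigger *large* if $|C_v|>k^2$. Delete the large triggers from $A_1$ to obtain $A^-$. The expected number deleted is $e=O(N/k^2)$.

Put $\varepsilon_k=k^{-2}\ln k$. Then $H(A^-|A_1)=O(\varepsilon_kN)$. Each deletion increases the probability under $P_{A_1}$ by a factor $\gtrsim1/u$, while $H(A_1-A^-)\le e\ln(n/e)+O(e)$. It follows that
$$\mathbb D(P_{A^-}\Vert P_{A_1})\le e\ln(N/e)+O(e)=O(\varepsilon_kN).$$
Apply the Donsker–Varadhan inequality against $P_{A_1}\otimes P_Y$. It shows that (11) with $i=1$ holds for $A^-$, with a further loss $O(\varepsilon_kN)$. Also $\Delta(\xi^d|A^-)\le\Delta(\xi^d|A_1)+H(A^-|A_1)$. So (13) holds for $A^-$ with a loss of the same order. With $G^-=(A^-,Y^d,Y^h)$, Lemma 1(a) gives
$$\mathbb E\sum_j\xi_j^h\,\varphi(\mathbb E[\xi_j^h|G^-])\ge\frac1k\mathbb E|\xi^h|-O(\varepsilon_kN)-o(N).$$

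For $i\ge2$ we have $I(G^-;A_i,\Theta')=O(N)$. By Lemma 4(b) and (16), the pointers whose trigger has label $i$ contribute $o(N)$ to the left side. The variable $G^-$ does not depend on the label of a large trigger, so large triggers with label $1$ also contribute $o(N)$. The left side is therefore at most $\frac1k\mathbb E\sum_{v\text{ not large}}|C_v|+o(N)$, and
$$\mathbb E\sum_{v\text{ large}}|C_v|=O(k\varepsilon_kN)+o(N).\tag{18}$$

**5) The declared likelihood ratios are correct.** Put $\bar A=R-A$, and let $P_v$ be the posterior of $\bar A_v$ given $\mathcal F$. Let $\widehat P_v(r)$ be proportional to $\mathbb P\{\bar A_v=r\}\Lambda_{v,r}$. By (11),
$$\sum_vI(\bar A_v;\mathcal F)\le I(\bar A;\mathcal F)\le I(R;Y)-I(A;Y)+o(N)\le(1-\tfrac2k)D\,\mathbb E|\xi|+o(N).$$
Together with (C3), this gives
$$\mathbb E\sum_v\mathbb D(P_v\Vert\widehat P_v)\le\sum_vI(\bar A_v;\mathcal F)-(1-\tfrac2k)\,\mathbb E\sum_v\mathrm{sc}_v\le o(N).$$
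Relative entropy dominates squared Hellinger distance, and both families give total expected mass $O(N)$ to the symbols $r\ge1$. By Cauchy–Schwarz,
$$\mathbb E\sum_v\sum_{r\ge1}\big|P_v(r)-(1-\tfrac2k)u\lambda_r\Lambda_{v,r}\big|=o(N).\tag{19}$$

**6) The product formula.** Consider the triggers $v\notin A$ that are not large, and write $r=R_v$. For all but $o(N)$ of them, the following hold for every $l\in C_v$:
$$P_v(r)=(1-\tfrac2k+o(1))u\lambda_r\Lambda_{v,r},\qquad \mathbb E[X_l|\bar A_v=r,\mathcal F]=1-o(1),\qquad \mathbb E[X_l|\mathcal F]=o(1).$$
The first follows from (19), and the second from (17) and $\mathbb E|X-\bar\xi|=o(N)$. For the third, replace $X$ by $\xi^d+\xi^h$. Apply Lemma 4(a) to a posterior sample of $\xi^d$. For $\xi^h$, apply Lemma 4(b) to $\mathcal F$ and $(A_i,\Theta')$ for $i\ge3$, and use (16).

The set $C_v$ is determined by $\Omega$, and altering at most $k^2$ outputs changes their conditional probability by a factor bounded in terms of $k$. So, again with $o(N)$ exceptions, the three estimates hold for every alteration of $Y$ on $C_v$.

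By (4), replacing $Y_l$ by $y$ then multiplies $\Lambda_{v,r}$ by $L(y)/L(Y_l)+o(1)$. These ratios lie in a fixed finite set, so the error is zero. As a function of $Y_{C_v}$, the value $\Lambda_{v,r}$ is thus a constant times $\prod_{l\in C_v}L(Y_l)$. Since $L_-^{m_r}\le\Lambda_{v,r}\le L_+^{m_r}$, we get $|C_v|\le m_r$, and the constant is $1$ in case of equality.

Finally, replace $C_v$ by the empty set if $|C_v|>3$. Set $\widehat C(v,r)=\emptyset$ if $v\in A$, if $r=0$, or if (P4) fails. By (17)–(19), the errors in (P1)–(P3) are $O(N\ln k/k)+o(N)$. Let $k\to\infty$ slowly. ∎

### F. Proof of Lemma 6

Generate $Y$ by (3) with $\epsilon=\epsilon_0$, and compute $\Delta$ with $W^{\epsilon_0}$. The input $\bar\xi$ is a function of $\Omega$, and $\mathbb E|X-\bar\xi|=O(\pi N)$. So (2) and Lemma 1(b) give $I(X;Y|\Omega,T,A,Z)=O(\pi N)$. With Lemma 3,
$$I(B;\Omega,T,\mathcal F)=O(\pi N),\tag{20}$$
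which proves (a).

Put $G=(T,R_T,\xi^d,A,Z)$. By (2),
$$I(B;Y|G)=\Delta(X\mathbb 1_{T^c}|G,B)-\Delta(X\mathbb 1_{T^c}|G).$$
We replace $X$ by $\bar\xi$ in both terms, in three steps.

1. Deleting the replies at the triggers in $A$ costs $o(\pi N)$, which is their expected number.
2. Deleting the other replies costs $O(\pi^5N)$, by Lemmas 1(b) and 2(a). Indeed, given $T$, the variables $G$, $B$ and two outputs carry $O(N/\pi)$ nats about the i.i.d. vector $(R-A)_{T^c}$.
3. Replacing $\xi$ by $\bar\xi$ costs $O(\pi^3N)$.

After these replacements, both $G$ and the output are generated from $\Omega$ alone. Hence
$$I(B;G,Y)\le I(B;\Omega)+o(\pi N)=o(\pi N).\tag{21}$$
Statement (b) now follows from Lemma 2(c).

For (c), the event $v\in T$ is independent of $(S,\Omega,A,Z,Y_{\setminus v})$. The sum in (c) therefore equals $\epsilon_0^{-1}\mathbb E\sum_j\alpha_j(B_j-\pi)$, where
$$\alpha_j=\sum_{v\in T}\mathbb 1\{j\in C_v\}\,g_{vj}.$$
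These weights are bounded because the $C_v$ are disjoint. Define $\hat\alpha_j$ in the same way with $\widehat C(v,R_v)$ in place of $C_v$, truncated to the same bound. Then $\hat\alpha_j$ is a function of $(G,Y)$, and $\mathbb E\sum_j|\alpha_j-\hat\alpha_j|=o(N)$ by (P2). By (20) and Lemma 2(b), replacing $\alpha$ with $\hat\alpha$ costs $o(\pi N)$. By (21) and Lemma 2(c), the remaining sum is $o(\pi N)$. ∎
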